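\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\mathrm{tr}}

\title{Cumulative subtraction games: sharp convergence on one pile and
eventual periodicity in each of many piles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cumulative Subtraction (CS), two players take pebbles in amounts from a
finite set, and each pebble is worth one point. Cohensius, Larsson, Meir and
Wahlstedt showed that on a single pile the largest action $m$ is optimal from
size $2m^2$ onwards, so that the outcome eventually repeats after $2m$ steps.
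We strengthen this in two ways. First, we find the best possible bound in
terms of the two largest actions: adding smaller actions never delays
convergence. Second, we allow any number of piles, each with its own finite
action set. If all other piles are fixed and the first exceeds an explicit
bound depending on them, then its largest action $m$ is a best action in that
pile, and adding $2m$ pebbles to it preserves the outcome. This proves the
conjecture of Cohensius et al.\ on horizontal and vertical lines. We also
prove their conjecture on truncated games, and their conjecture on diagonals
when there are two actions or the two largest actions are consecutive.
\end{abstract}

\section{Introduction}
Alice and Bob take turns removing $5$ or $7$ pebbles from a pile, and each
wants to finish as far ahead of the other as possible. From a pile of $30$,
Alice should take only $5$. From every larger pile she can safely take $7$.
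Suppose that they also allow some smaller amounts, say $1$ and $3$. Could
taking $7$ now be wrong on a larger pile? And if they put more piles on the
table, does the result still repeat whenever $14$ pebbles are added to a very
large pile?

We answer both questions for all finite action sets. The game is {\sc
cumulative subtraction}, and the terminology is that of Cohensius, Larsson,
Meir and Wahlstedt \cite{CLMW}.

\begin{definition}[{\sc cumulative subtraction}]
A \emph{pile} consists of a number of pebbles and a finite nonempty
\emph{action set} of positive integers. A \emph{position} $G$ is a finite
list of piles. A move $G\xrightarrow{s}G'$ removes $s$ pebbles from one pile,
where $s$ belongs to the action set of that pile. The players \emph{Positive}
and \emph{Negative} alternate, Positive first, until no move remains. The
\emph{score} is the number of pebbles taken by Positive minus the number
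taken by Negative, and the \emph{result} is the final score.
\end{definition}

\begin{definition}[Outcome]
The \emph{outcome} is $o(G)=\max\{s-o(G')\mid G\xrightarrow{s}G'\}$, with
$o(G)=0$ if $G$ has no move. A move that attains the maximum is
\emph{maximizing}.
\end{definition}

Thus $o(G)$ is the result when Positive maximizes and Negative minimizes.

\begin{notation}
Throughout, $S$ is an action set with $|S|\ge2$. Its two largest elements are
$m$ and $m-\alpha$, and $k=\lceil m/\alpha\rceil-1\ge1$, so that
\begin{equation}\label{eq:k}
k\alpha<m\le(k+1)\alpha .
\end{equation}
A nonnegative integer $x$ also denotes a pile of size $x$ with action set
$S$. Commas join lists of piles, as in $o(x,y)$ and $o(x,G)$. The piles of
$G$ may have any action sets. We write $|G|$ for the number of pebbles in
$G$, and $n(G)\le|G|$ for the largest number of moves in a play of $G$.
\end{notation}

\begin{definition}[Greedy action, sacrifice and cost]
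On a pile $x\ge m$, the action $m$ is \emph{greedy} and every other action is
a \emph{sacrifice}. The \emph{cost} of an action $s$ is $m-s$. The set of
costs of sacrifices is $C$, so that $\min C=\alpha$.
\end{definition}

\begin{definition}[Convergence]
For a single pile $x\ge\min S$, let $\opt(x)$ be the largest maximizing
action. The game \emph{converges at} $\xi(S)$, the least $x$ such that
$\opt(y)=m$ for all $y\ge x$.
\end{definition}

The following is \cite[Lemma 1]{CLMW}, stated for several piles.

\begin{lemma}\label{lem:bounded}
Let $\mu(G)$ be the largest action available in $G$, or $0$ if there is none.
Then $0\le o(G)\le\mu(G)$.
\end{lemma}
\begin{proof}
Use induction on $|G|$. The upper bound holds because $o(G')\ge0$ after every
move. If the action $\mu(G)$ leads to $G'$, then
$o(G)\ge\mu(G)-\mu(G')\ge0$.
\end{proof}

\section{Contribution}
The main theorem of Cohensius et al.\ \cite[Theorem 3 and Corollary 5]{CLMW}
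states that $\xi(S)\le2m^2$, and hence that $o(x+2m)=o(x)$ for large $x$, as
conjectured by Stewart \cite[Conjecture 14]{S}.\footnote{Statement numbers
refer to the arXiv versions. The argument in \cite{CLMW} counts the
sacrifices made against a greedy opponent. Since both players may sacrifice
in optimal play, we argue differently, and we do not use that theorem.} The
later papers \cite{LMZ,BKLM} develop general-sum versions of the game. We know
of no earlier improvement of the bound, and of no extension of the period
$2m$ to several piles. Our main results are the first two below.

\begin{enumerate}
\item Theorem~\ref{thm:sharp} shows that, for every $S$,
$$\xi(S)\le\xi(\{m-\alpha,m\})=m+(k-1)(2m-\alpha)<2m^2/\alpha .$$
The value for two actions is from \cite{CLMW}; the new statement is that it
bounds every game with the same two largest actions. For $m\ge3$, the unique
slowest game is $\{m-1,m\}$, which converges at $2(m-1)^2$
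(Corollary~\ref{cor:slowest}).

\item Theorem~\ref{thm:multi} shows that, for every $S$, every position $G$
and every $x\ge(4n(G)+10)km$, the greedy action is a best action in the first
pile of $(x,G)$, and $o(x+2m,G)=o(x,G)$. The case of two piles with the same
action set proves \cite[Conjecture 18]{CLMW}. The case of two piles with
arbitrary action sets proves \cite[Conjecture 15]{S} for subtraction games.

\item If $|S|=2$ or $m-1\in S$, then Theorem~\ref{thm:slope} gives the
periodicity for all $x\ge|G|+4m^2$. The coefficient of $|G|$ cannot be
lowered in this statement. For these action sets we deduce
\cite[Conjecture 19]{CLMW}, on diagonals (Corollary~\ref{cor:diagonal}).

\item Theorem~\ref{thm:truncated} gives $\xi(S)$ exactly when $S$ is an
interval, and Corollary~\ref{cor:duality} deduces the duality conjecture
\cite[Conjecture 16]{CLMW}.
\end{enumerate}

\section{CS with arbitrary support}\label{sec:one}
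In this section and the next there is a single pile. For $j,y\ge0$, write
$$o_j(y)=o(2jm+y).$$
We start by counting the pebbles that a player can secure. Part (i) is due to
Stewart \cite[proof of Lemma 13]{S}.

\begin{lemma}\label{lem:count}
Let $j,y\ge0$.
\begin{enumerate}[(i)]
\item $o_j(y)\le y$.
\item If $c_0,\dots,c_j\in C\cup\{0\}$ and $t=m-(c_0+\dots+c_j)\le y$, then
$o_j(y)\ge2t-y$.
\item If $y+(j+1)\alpha\ge m$, then $o_j(y)\ge2\min\{m,y-\alpha+1\}-y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Negative can take $m$ on each of his first $j$ turns. This leaves at most
$jm+y$ pebbles for Positive.

(ii) Positive plays $m-c_0,\dots,m-c_j$, a total of $jm+t$. These actions are
available, because Negative takes at most $jm$ in between. In the whole game
he then gets at most $jm+y-t$.

(iii) Apply (ii) to the largest $t\in\{m,m-\alpha,\dots,m-(j+1)\alpha\}$ with
$t\le y$. Either $t=m$ or $t+\alpha>y$.
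\end{proof}

We treat the pile sizes $qm+r$, with $0\le r<m$, according to the parity of
$q$.

\begin{lemma}\label{lem:odd}
Let $j\ge1$, $0\le r<m$ and $r+(j+1)\alpha\ge m$. Then $\opt((2j-1)m+r)=m$.
Consequently, the greedy action from $2jm+r$ yields the result $o_{j-1}(r)$.
\end{lemma}
\begin{proof}
From $(2j-1)m+r$, an action of cost $c$ yields $m-c-o_{j-1}(r+c)$. For
$c\in C$, parts (iii) and (i) of Lemma~\ref{lem:count} give
$$o_{j-1}(r+c)\ge2r-(r+c)\ge o_{j-1}(r)-c .$$
So the greedy action is maximizing, and $o((2j-1)m+r)=m-o_{j-1}(r)$.
\end{proof}

\begin{lemma}\label{lem:even}
Let $j\ge1$, $0\le r<m$ and $r+(j+1)\alpha\ge m$. If $\opt(2jm+r)\ne m$, then
\begin{equation}\label{eq:even}
r+j\alpha<m\qquad\text{and}\qquad o_j(r)\le m-(j+1)\alpha .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$. Let $s=\opt(2jm+r)$ have cost $c\in C$. The greedy
action is strictly worse, so Lemma~\ref{lem:odd} gives
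\begin{equation}\label{eq:strict}
o_j(r)>o_{j-1}(r).
\end{equation}

\noindent Case 1: $s>r$, that is, $r+c<m$. The action $s$ leads to
$(2j-1)m+r+c$, so Lemma~\ref{lem:odd} gives $o_j(r)=o_{j-1}(r+c)-c$. As
$c\ge\alpha$, it suffices to show that
\begin{equation}\label{eq:previous}
r+c+(j-1)\alpha<m\qquad\text{and}\qquad o_{j-1}(r+c)\le m-j\alpha .
\end{equation}
For $j=1$ this follows from $r+c<m$ and Lemma~\ref{lem:bounded}. Let $j\ge2$.
If $\opt(2(j-1)m+r+c)=m$, then
$$o_j(r)=s-o(2(j-1)m+r-s)\le o_{j-1}(r),$$
contrary to \eqref{eq:strict}. So the induction hypothesis applies to $j-1$
and $r+c$, and it gives \eqref{eq:previous}.

\medskip
\noindent Case 2: $s\le r$. Put $e=r-s$. We have $o_j(r)=s-o_j(e)$ and
$o_{j-1}(r)\ge s-o_{j-1}(e)$. By \eqref{eq:strict} and
Lemma~\ref{lem:count}(i),
$$o_j(e)<o_{j-1}(e)\le e .$$
Let $s'=\opt((2j-1)m+e)$. The greedy action from $2jm+e$ shows that
$$o_j(e)\ge m-s'+o((2j-1)m+e-s').$$
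If $s'=m$, the right side is $o_{j-1}(e)$, which is impossible. Hence
$s'\le m-\alpha$, and so $\alpha\le o_j(e)<e$. Therefore
$$o_j(r)=r-e-o_j(e)<r-2\alpha .$$
If $r+j\alpha\ge m$, then Lemma~\ref{lem:count}(iii) gives
$o_{j-1}(r)>r-2\alpha$, contrary to \eqref{eq:strict}. Thus $r+j\alpha<m$,
and $o_j(r)<m-(j+2)\alpha$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Every game $S$ satisfies
\begin{equation}\label{eq:sharp}
\xi(S)\le m+(k-1)(2m-\alpha),
\end{equation}
with equality if $|S|=2$.
\end{theorem}
\begin{proof}
The right side is $\Xi=2(k-1)m+m-(k-1)\alpha$. Let $x=qm+r\ge\Xi$, with
$0\le r<m$. By \eqref{eq:k}, $q\ge2k-2$. There are three cases, and in each
of them $\opt(x)=m$.
\begin{enumerate}[(i)]
\item $q=2j-1$ with $j\ge k$. Lemma~\ref{lem:odd} applies, by \eqref{eq:k}.
\item $q=2j$ with $j\ge k$. The greedy action yields $o_{j-1}(r)\ge0$. If it
were not maximizing, Lemma~\ref{lem:even} would give
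$0<o_j(r)\le m-(j+1)\alpha\le0$.
\item $q=2j$ with $j=k-1$. Here $x\ge\Xi$ means $r+j\alpha\ge m$. So $j\ge1$,
and the first inequality in \eqref{eq:even} fails.
\end{enumerate}

Equality for $S=\{s,m\}$, where $s=m-\alpha$, is contained in
\cite[Theorem 12]{CLMW}. We recall the reason. If $k=1$, then
$\Xi=m\le\xi(S)$. If $k\ge2$, then $s>\alpha$. Play from
$\Xi-1=ks+(k-1)m+\alpha-1$. If Positive takes $s$ and then always answers with
the action that Negative did not use, the result is at least $m-k\alpha>0$.
If she starts with $m$ and Negative is greedy, then after $k-1$ rounds the
score is at most $0$ and fewer than $s$ pebbles remain. So
$\opt(\Xi-1)\neq m$.
\end{proof}

\begin{corollary}\label{cor:slowest}
Every game $S$ satisfies $o(x+2m)=o(x)$ for all $x\ge(k-1)(2m-\alpha)$. If
$m\ge3$, then $\xi(S)\le2(m-1)^2$, with equality exactly when $S=\{m-1,m\}$.
\end{corollary}
\begin{proof}
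If $x+m\ge\xi(S)$, then $o(x+2m)=m-o(x+m)=o(x)$.

Let $m\ge3$. Since $k\le m-1$, the bound \eqref{eq:sharp} is at most
$2(m-1)^2$, with equality exactly when $\alpha=1$. Suppose that $\alpha=1$
and that $C$ contains some $c\ge2$. Then $m-1=c+1+\dots+1$ is a sum of at
most $m-2$ costs, so Lemma~\ref{lem:count} gives
$o_{m-3}(1)\ge1\ge o_{m-2}(1)$. By Lemma~\ref{lem:odd}, the greedy action is
then also maximizing at $2(m-2)m+1=2(m-1)^2-1$.
\end{proof}

\section{CS with truncated support}
A game is \emph{truncated} if $S=\{a,a+1,\dots,m\}$ with $1\le a<m$. Its
\emph{convergence interval} $\tr^m_a$ is the integer $j$ with
$2(j-1)m<\xi(S)\le2jm$. Here Lemma~\ref{lem:count} is enough to solve the
game.

\begin{theorem}\label{thm:truncated}
Let $S=\{a,\dots,m\}$ and $J=\lfloor(m-2)/(m-a)\rfloor$. Then
$\xi(S)=m+J(m+a)$ and $\tr^m_a=J+1$.
\end{theorem}
\begin{proof}
Put $\delta=m-a$, and let $0\le r<m$. If $r+(j+1)\delta\ge m$, then
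$o_j(r)=r$, by Lemma~\ref{lem:count} with $t=r$. Otherwise $o_j(r)=0$: after
$j$ rounds against a greedy Negative, the score is at most $0$ and at most
$r+j\delta<a$ pebbles remain.

It follows that $o_j(r+c)\ge o_j(r)-c$ for all $c\in C$. Indeed, $o_j$ is
nondecreasing on $\{0,\dots,m-1\}$, and if $r+c\ge m$ then
Lemma~\ref{lem:count}(ii), with $t=m$, gives $o_j(r+c)\ge r-c$. Hence the
greedy action is maximizing at every $(2j+1)m+r$.

So for $j\ge1$ the greedy action from $2jm+r$ yields $o_{j-1}(r)$. It fails
to be maximizing exactly when $r\ge1$ and $r+j\delta<m\le r+(j+1)\delta$. If
$J=0$ this never happens. Otherwise it happens last at $j=J$ and
$r=m-J\delta-1$. In both cases $\xi(S)=2Jm+m-J\delta$.
\end{proof}

We state the duality conjecture with the indexing of the example that follows
it in \cite{CLMW}.

\begin{corollary}\label{cor:duality}
Let $m\ge2$, and let $t_0<\dots<t_p$ be the distinct values among
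$\tr^m_1,\dots,\tr^m_{m-1}$. Then $p+1=\lfloor\sqrt{4m-7}\rfloor$, and for
$1\le i\le p$ the value $t_i$ occurs $t_{p+1-i}-t_{p-i}$ times.
\end{corollary}
\begin{proof}
Put $N=m-2$ and $z_i=t_i-1$. The numbers $\tr^m_a-1$ are the lengths of the
rows $1,\dots,N+1$ of the diagram
$\{(\delta,j)\in\mathbb Z_{>0}^2\mid\delta j\le N\}$, and $z_0=0$. The
diagram is symmetric, so its distinct positive column lengths are also
$z_1,\dots,z_p$. Hence exactly $z_{p+1-i}$ rows have length at least $z_i$,
which gives the multiplicities.

The number of corners of the diagram is $p$. Let $w=\lfloor\sqrt N\rfloor$.
Each of the first $w$ rows is longer than the next row, so it ends in a
corner. The same holds for the first $w$ columns, and these rows and columns
cover the diagram. Only $(w,w)$ can be counted twice, and it is a corner
exactly when $N<w^2+w$. So $p+1=2w$ in that case, and $p+1=2w+1$ otherwise.
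Both values equal $\lfloor\sqrt{4N+1}\rfloor$.
\end{proof}

\section{Multi pile CS with arbitrary support}\label{sec:multi}
Now the pile $x$ is played together with an arbitrary position $G$. A player
who keeps sacrificing against a greedy opponent soon loses more than can be
regained. The difficulty is that the two players might repay each other's
sacrifices indefinitely. We will show that such an exchange must approach a
multiple of $m$, and that it cannot continue there.

The first tool is Milnor's inequality for games in which moving is never a
disadvantage \cite{M}. We include the short proof.

\begin{lemma}\label{lem:milnor}
For all $x,y\ge0$ and every position $G$, $|o(x,G)-o(y,G)|\le o(x,y)$.
\end{lemma}
\begin{proof}
We first prove, by induction on $|H|+|K|$, that all positions $H,K$ satisfy
$$o(H)-o(K)\le o(H,K)\le o(H)+o(K).$$
If $H$ has no move, the lower bound follows from Lemma~\ref{lem:bounded}.
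Otherwise a maximizing move $H\xrightarrow{s}H'$ gives
$o(H,K)\ge s-o(H',K)\ge s-o(H')-o(K)=o(H)-o(K)$. For the upper bound we may
assume, by symmetry, that a maximizing move of $(H,K)$ is
$H\xrightarrow{s}H'$. Then $o(H,K)\le s-o(H')+o(K)\le o(H)+o(K)$.

Negative can copy Positive's moves in $(y,y)$, so $o(y,y)=0$. Thus
$o(x,G)=o(x,y,y,G)$, and this differs from $o(y,G)$ by at most $o(x,y)$.
\end{proof}

So an estimate for two piles can be used in the presence of any $G$. Part (i)
below extends Stewart's identity $o(2jm+s)=s$ for $s\in S$
\cite[Lemma 13]{S}.

\begin{lemma}\label{lem:two}
Let $q\ge0$.
\begin{enumerate}[(i)]
\item If $p=qm+s$ with $s\in S\cup\{0\}$, and $x\ge p$, then
$o(x,p)\le x-p$.
\item If $q\ge2k+2$ and $0\le\rho<m$, then $o(qm-\rho,qm)\le\rho+2\alpha-2$.
\item $o((q+2)m,qm)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Negative answers each of Positive's first $q$ moves by taking $m$ from
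the pile that she did not use. After $i\le q$ rounds, both piles have at
least $p-im$ pebbles. If $s>0$, he answers her next move by taking $s$ from
the other pile. So he gets at least $p$ of the $x+p$ pebbles.

For (ii) and (iii), say that a pile of size $y$ has $\lfloor y/m\rfloor$
\emph{blocks}. A move destroys at most one block. Hence, if there are at
least $2\ell$ blocks with Positive to move, Negative can take $m$ on each of
his next $\ell$ turns. With $\ell=q+1$ this proves (iii).

(ii) Let $i=\lceil\rho/\alpha\rceil\le k+1$. The first pile has at least
$(q-i)m+i(m-\alpha)$ pebbles, and $q-i\ge i$. So Negative can take $m-\alpha$
from it on each of his first $i$ turns. After these rounds the two piles have
at least $2(q-i)$ blocks in total. He therefore gets at least $qm-i\alpha$
pebbles, and the result is at most $2i\alpha-\rho\le\rho+2\alpha-2$.
\end{proof}

Fix $G$, and put
$$v(x)=o(x,G)-\tfrac m2,\qquad
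g(x)=\max\{s-o(x,G')\mid G\xrightarrow{s}G'\}-\tfrac m2 ,$$
with $g(x)=-m/2$ if $G$ has no move. For $x\ge m$, the definition of the
outcome and Lemma~\ref{lem:bounded} give
\begin{equation}\label{eq:rec}
v(x)=\max\Big\{g(x),\ \max_{c\in C\cup\{0\}}\big(-c-v(x-m+c)\big)\Big\}.
\end{equation}
In particular, $g(x)\le v(x)$ and
\begin{equation}\label{eq:option}
v(x)+v(x-m+c)\ge-c\qquad\text{for all }c\in C\cup\{0\}.
\end{equation}
We say that the cost $c$ is \emph{maximizing at $x$} if equality holds in
\eqref{eq:option}. Whenever $g(x)<v(x)$, some cost is maximizing at $x$.

\begin{definition}[Conflict]
A \emph{conflict} is a triple $(h,a,b)$, with $h\ge0$ and $a,b\in C$, such
that
$$v(h+a)-v(h+b)>a+b .$$
\end{definition}

Informally, for some target score, one player would pay $a$ to enlarge the
pile $h$ by $a$, while the other would pay $b$ to enlarge it by $b$. This
cannot happen just below a large multiple of $m$.

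\begin{lemma}\label{lem:zone}
Let $(h,a,b)$ be a conflict with $h=qm+r$, $q\ge2k+2$ and $0\le r<m$. Then
$r+a+b<m$.
\end{lemma}
\begin{proof}
Otherwise $p=(q+1)m$ satisfies $h<p\le h+a+b$. We show that then
$D=|v(h+a)-v(h+b)|$ is at most $a+b$. This claim is symmetric in $a$ and $b$,
so assume that $a\le b$. In each case we use Lemma~\ref{lem:milnor}.

If $p\le h+a$, then Lemma~\ref{lem:two}(i) gives
$D\le(h+a-p)+(h+b-p)\le a+b$.

If $h+a<p\le h+b$, then parts (ii) and (i) of Lemma~\ref{lem:two} give
$$D\le(p-h-a+2\alpha)+(h+b-p)=b-a+2\alpha\le a+b .$$

If $h+b<p$, let $p'=p-b=qm+(m-b)$. Then $m-b\in S$ and $h<p'\le h+a$, so the
first estimate applies with $p'$ in place of $p$.
\end{proof}

\begin{definition}[Smoothness]
A function $f$ is \emph{smooth from $N$} if $|f(x+c)-f(x)|\le c$ for all
$x\ge N$ and all $c\in C$.
\end{definition}

Our aim is to pass smoothness from $g$ to $v$. The main step turns each
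conflict into another one with a larger remainder modulo $m$. It exchanges
the order of two actions of one player, an idea that also appears in
\cite[Lemma 2]{CLMW}.

\begin{lemma}\label{lem:conflict}
Let $Q\ge2k+2$ be an integer, and let $g$ be smooth from $Qm$. Then there is
no conflict $(h,a,b)$ with $h\ge(Q+2k)m$.
\end{lemma}
\begin{proof}
We claim that for each conflict $(h,a,b)$ with $h\ge(Q+3)m$, there is a
conflict whose first entry is
\begin{equation}\label{eq:step}
h-jm+\delta,\qquad\text{where } j\in\{1,2,3\}\text{ and }
j\alpha/2\le\delta\le a+b .
\end{equation}

By smoothness, $g(h+a)\le g(h+b)+a+b<v(h+a)$. So some cost $c$ is maximizing
at $h+a$. Put $\delta=\min\{a,c\}$, $\bar a=\max\{a,c\}$ and
$h'=h-m+\delta$. Then
$$v(h'+\bar a)=-c-v(h+a)\qquad\text{and}\qquad v(h'+b)\ge-\delta-v(h+b),$$
the latter by \eqref{eq:option}. Hence
$v(h'+b)-v(h'+\bar a)>a+b+c-\delta=b+\bar a$, and $(h',b,\bar a)$ is a
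conflict. If $c>0$, this proves the claim with $j=1$. If $c=0$, the new
conflict is $(h-m,b,a)$, and we repeat the argument on it. If the second
maximizing cost is positive, the claim holds with $j=2$.

It remains to consider the case where both costs are $0$. Write $A=v(h+a)$
and $B=v(h+b)$, so that $A-B>a+b$. In this case
$$v(h+a-m)=-A,\qquad v(h+b-2m)=-v(h+b-m)\le B .$$
Put $z=h+a+b$. Apply \eqref{eq:option} at $h+b$ with cost $a$, at $h+a-m$
with cost $b$, and at $h+b-2m$ with cost $a$. This gives
$$v(z-m)\ge-a-B,\qquad v(z-2m)\ge A-b,\qquad v(z-3m)\ge-a-B,$$
and therefore
\begin{equation}\label{eq:hot}
v(z-m)+v(z-2m)>0,\qquad v(z-2m)+v(z-3m)>0 .
\end{equation}
So the cost $0$ is maximizing neither at $z-m$ nor at $z-2m$. Moreover, by
smoothness,
\begin{align*}
g(z-m)&\le g(h+a-m)+b\le b-A<v(z-m),\\
g(z-2m)&\le g(h+b-2m)+a\le a+B<v(z-2m).
\end{align*}
Hence some $b'\in C$ is maximizing at $z-m$, and some $a'\in C$ is maximizing
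at $z-2m$. Using \eqref{eq:option} once more, we get
\begin{align*}
v(z-3m+b')&\ge-v(z-2m+b')=b'+v(z-m),\\
v(z-3m+a')&=-a'-v(z-2m).
\end{align*}
By \eqref{eq:hot}, $(z-3m,b',a')$ is a conflict. This proves the claim, with
$j=3$ and $\delta=a+b\ge2\alpha$.

We now show by induction on $q$ that every conflict with $h=qm+r$, $q\ge Q$
and $0\le r<m$ satisfies
\begin{equation}\label{eq:height}
r+(q-Q+2)\alpha/2<m .
\end{equation}
Lemma~\ref{lem:zone} gives $r+2\alpha\le r+a+b<m$, which covers $q\le Q+2$.
For $q\ge Q+3$, it shows that the conflict in \eqref{eq:step} has quotient
$q-j\ge Q$ and remainder $r+\delta$. Since $\delta\ge j\alpha/2$, inequality
\eqref{eq:height} for that conflict implies \eqref{eq:height} for the given
one. Finally, \eqref{eq:height} and \eqref{eq:k} force $q<Q+2k$.
\end{proof}

Without conflicts, the sacrifices of one player are not repaid, and we can
count them.

\begin{lemma}\label{lem:smooth}
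Let $Q\ge2k+2$ be an integer, and let $g$ be smooth from $Qm$. Then $v$ is
smooth from $(Q+4k)m$.
\end{lemma}
\begin{proof}
Put $R=(Q+2k)m$ and fix $c\in C$. Call $x$ a \emph{drop} if $v(x)-v(x+c)>c$,
and a \emph{rise} if $v(x+c)-v(x)>c$.

Let $x\ge R+m$ be a drop. Then $g(x)\le g(x+c)+c<v(x)$, so some cost $b$ is
maximizing at $x$. By \eqref{eq:option},
$$v(x-m+c)-v(x-m+b)\ge-v(x+c)+b+v(x)>b+c .$$
Lemma~\ref{lem:conflict} forces $b=0$. Thus $x-m$ is a rise.

Let $y\ge R$ be a rise. Both $g(y+c)$ and $-v(y+c-m)$ are at most
$v(y)+c<v(y+c)$, by smoothness and by \eqref{eq:option} respectively. So some
$a\in C$ is maximizing at $y+c$. With $y'=y-m+a$, we have
$$v(y'+c)=-a-v(y+c)\qquad\text{and}\qquad v(y')\ge-a-v(y).$$
Thus $y'$ is a drop.

Together, these two steps lead from a drop $x\ge R+m$ to a drop $x'>x-2m$
with
$$v(x'+c)\le-\alpha-v(x-m+c)\le v(x+c)-\alpha .$$
From a drop $x\ge R+(2k-1)m$ we could do this $k$ times, and reach some
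$x^*$ with $v(x)-v(x^*+c)>c+k\alpha\ge m$. But any two values of $v$ differ
by at most $m$, by Lemmas~\ref{lem:milnor} and~\ref{lem:bounded}. So there is
no drop $x\ge R+(2k-1)m$, and hence no rise $y\ge R+2km$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $S$ be any action set with $|S|\ge2$, and let $G$ be any position, with
any number of piles and any action sets. For all $x\ge(4n(G)+10)km$,
\begin{enumerate}[(i)]
\item $m-o(x-m,G)\ge s-o(x-s,G)$ for every $s\in S$, and
\item $o(x+2m,G)=o(x,G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $Q_n=2k+2+4k(n+1)$ for $n\ge-1$. We prove by induction on $n\ge0$ that,
if $n(G)\le n$, then $v$ is smooth from $Q_nm$, and (i) and (ii) hold for
$x\ge(Q_n+2)m$. This suffices, since $Q_n+2\le(4n+10)k$.

The function $g$ is smooth from $Q_{n-1}m$, and $g(x+2m)=g(x)$ for
$x\ge(Q_{n-1}+2)m$. Indeed, if $G$ has no move, then $g$ is constant.
Otherwise every move leads to a position $G'$ with $n(G')\le n-1$, and both
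properties are preserved by adding constants and by taking maxima.

By Lemma~\ref{lem:smooth}, $v$ is smooth from $Q_nm$. So for $x\ge(Q_n+1)m$
and $c\in C$ we have $-c-v(x-m+c)\le-v(x-m)$. This is (i), and it reduces
\eqref{eq:rec} to
$$v(x)=\max\{g(x),-v(x-m)\}.$$
Now fix $x\ge(Q_n+2)m$, and let
$$\varphi(t)=\max\{g(x),\min\{-g(x-m),t\}\}.$$
Applying the reduced recurrence twice gives $v(x)=\varphi(v(x-2m))$. By the
periodicity of $g$, it also gives $v(x+2m)=\varphi(v(x))$. The map $\varphi$
is either constant or the nearest-point map onto an interval, so
$\varphi\circ\varphi=\varphi$. Hence $v(x+2m)=v(x)$.
\end{proof}

Part (i) compares the actions in the first pile only; a move in $G$ may be
better than all of them.

\begin{corollary}
Consider CS on any number of piles, all with action set $S$. Along every line
parallel to a coordinate axis, the outcome is eventually periodic, with a
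period that divides $2\max S$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:multi}(ii), with $G$ the list of fixed piles.
\end{proof}

\section{Multi pile CS with two actions or a unit gap}
In this section we assume that $|S|=2$ or $m-1\in S$. This covers games with
two actions, full support and truncated support, as well as the two games
$\{5,7\}$ and $\{2,10,13,14\}$ whose two-pile outcomes are pictured in
\cite{CLMW}.

\begin{theorem}\label{thm:slope}
Suppose that $|S|=2$ or $m-1\in S$, and let $G$ be any position. Then
$o(x+2m,G)=o(x,G)$ for all $x\ge|G|+4m^2$.
\end{theorem}
\begin{proof}
Suppose that $(x_0,G_0)$ is a counterexample. We construct positions
$X_i=(x_i+2m,G_i)$ and $Y_i=(x_i,G_i)$ with different outcomes. As long as
$x_i\ge2m^2$, step $i$ is as follows. In whichever of $X_i,Y_i$ has the
larger outcome, choose a maximizing move, preferring the greedy action in the
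first pile. Play this move in both positions. If its action is $s$ and
$o(X_i)>o(Y_i)$, then
$$o(X_{i+1})=s-o(X_i)<s-o(Y_i)\le o(Y_{i+1}).$$
The other case is symmetric, so the strict inequality reverses at each step.

We claim that at most $m-1$ steps are sacrifices in the first pile. Only such
steps change the remainder of $x_i$ modulo $m$.

\medskip
\noindent Case 1: $m-1\in S$. Here $\alpha=1$ and $2k+2=2m$. Consider a
sacrifice of cost $c$ from a first pile $z=qm+r\ge2m^2$, where $0\le r<m$.
Suppose that $r+c\ge m$, and put $\rho=m-r\le c$. Comparison with the pile
$qm$, by Lemmas~\ref{lem:milnor} and~\ref{lem:two}, gives
$$|o(z-m,G_i)-o(z-m+c,G_i)|\le\rho+(c-\rho)=c .$$
So the greedy action is at least as good, and this sacrifice is not chosen.
Hence every chosen sacrifice strictly increases the remainder.

\medskip
\noindent Case 2: $|S|=2$. Let $d=\gcd(m,\alpha)$. Each sacrifice adds
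$\alpha$ to the remainder, modulo $m$. So $m-1$ sacrifices would produce some
$x_i=qm+r$ with $0\le r<d$. Both actions are multiples of $d$, so these $r$
pebbles do not affect the game. Lemmas~\ref{lem:milnor}
and~\ref{lem:two}(iii) would then give $o(X_i)=o(Y_i)$. This proves the
claim.

\medskip
Now consider the indices $i$ with $o(X_i)>o(Y_i)$, which are every second
index, and put
$$\Phi_i=x_i-|G_i|+o(X_i).$$
The first such index is $0$ or $1$, and there $\Phi_i\ge4m^2-m$. At such an
index the chosen move is not the greedy action in the first pile, since that
would give $o(X_i)=m-o(x_i+m,G_i)\le o(Y_i)$. If steps $i$ and $i+1$ have
actions $s$ and $s'$, then $o(X_{i+2})\ge o(X_i)-s+s'$. It follows that
$\Phi_{i+2}\ge\Phi_i$ if step $i$ is played in $G_i$, and that
$\Phi_{i+2}\ge\Phi_i-2s$ if it is a sacrifice in the first pile. By the
claim, $\Phi_i\ge4m^2-m-2(m-1)^2$ at all these indices.

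Lemma~\ref{lem:bounded} gives $o(X_i)\le m+|G_i|$. Hence
$x_i\ge\Phi_i-m\ge2m^2+2m-2$, and $x_{i+1}\ge x_i-m\ge2m^2$. So the
construction never stops. This is impossible, since each step removes
pebbles.
\end{proof}

The next example shows that the threshold must depend on $G$, and that the
coefficient $1$ of $|G|$ cannot be lowered.

\begin{example}
Let $S=\{2,3\}$ and $y=3q+1$. Then $o(y,y)=0$, but $o(y+6,y)\ge1$. Indeed,
let Positive take $3$ from the second pile for as long as she can. If
Negative ever answers with $2$, then the score is $1$ with Positive to move,
and Lemma~\ref{lem:bounded} applies. Otherwise, after at most $q$ rounds the
score is $0$ and the position is $(6j+1,1)$ with $j\ge1$. Its outcome is
$o_j(1)=1$, by Lemma~\ref{lem:count}.
\end{example}

Because the coefficient is $1$, a band of fixed width around the main
diagonal determines all two-pile outcomes. We can therefore use the standard
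finite-state argument for subtraction games; see \cite{LSY} for its use on
rows and columns in normal play.

\begin{corollary}\label{cor:diagonal}
Suppose that $|S|=2$ or $m-1\in S$, and consider two piles with action set
$S$. Then the outcome is eventually periodic along every diagonal $(y+j,y)$,
$j\in\mathbb Z$, and one period serves for all $j$.
\end{corollary}
\begin{proof}
By symmetry we may take $j\ge0$. Let $\omega(y)$ be the vector of the
outcomes $o(y+j,y)$ for $0\le j<4m^2+2m$. By Theorem~\ref{thm:slope}, every
$o(y+j,y)$ with $j\ge0$ equals an entry of $\omega(y)$ whose index depends
only on $j$.

Let $y\ge m$. A move from $(y+j,y)$ leads either to $(y+j',y)$ with
$0\le j'<j$, or to a position whose smaller pile lies in
$\{y-m,\dots,y-1\}$. So the entries of $\omega(y)$ are computed in turn from
$\omega(y-1),\dots,\omega(y-m)$, by a rule that does not depend on $y$. All
entries lie in $\{0,\dots,m\}$. Hence some string of $m$ consecutive vectors
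recurs, and $\omega$ is periodic from there on.
\end{proof}

\section{Discussion}
For one pile, Theorem~\ref{thm:sharp} is optimal for every choice of the two
largest actions. For several piles, Theorem~\ref{thm:multi} gives the period
for all action sets, but we do not claim that its threshold is optimal. In
particular, the diagonal conjecture of \cite{CLMW} remains open when
$|S|\ge3$ and $m-1\notin S$. By the proof of Corollary~\ref{cor:diagonal}, it
would follow if $o(x+2m,y)=o(x,y)$ held whenever $x-y$ exceeds a constant
depending only on $S$. Stewart's Conjecture 15 in \cite{S} also allows
actions that must, or must not, empty a pile, and our results do not cover
those rules.

\end{document}
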